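# CHOOSING THE ORDER THAT MAKES A REGULAR TREE LANGUAGE LEARNABLE FROM CORRECTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A regular tree language can be learned from correction queries alone if it is injective, that is, if inequivalent trees have different minimal correcting contexts. Injectivity depends on the Knuth-Bendix order that defines minimality, and we determine how hard it is to choose this order, for every fixed ranked alphabet. Deciding whether a suitable order exists takes polynomial time if the alphabet is monadic or has at most two symbols, and is NP-complete otherwise. The same boundary holds unconditionally for a Learner who chooses the order in each query and knows a bound $n$ on the number of states: polynomially many queries suffice in the first case, and the query complexity is $2^{\Theta(n)}$ in the second. There we also find the trade-off with equivalence queries, up to a constant in the exponent. In particular, polynomially many corrections must be accompanied by $\Omega(n)$ equivalence queries.

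*Keywords:* regular tree languages, correction queries, injective languages, Knuth-Bendix orders, query complexity

## 1. Introduction

Angluin [2] proved that regular languages are learnable in polynomial time from membership and equivalence queries. Sakakibara [11] and Drewes and Högberg [6] carried the method over to trees. Balcázar, Díaz, Gavaldà and Watanabe [4] showed for strings that some equivalence queries can be traded for additional membership queries.

Becerra-Bonache, Dediu and Tîrnăucă [5] replaced membership queries by correction queries, which are answered by the least completion of the queried string. Later work found classes that are efficiently learnable from corrections alone [15] and compared several kinds of corrections [14]. For trees, Tîrnăucă and Tîrnăucă [16] let the Teacher return the least completing context in a Knuth-Bendix order. They proved that *injective* languages, in which inequivalent trees receive different corrections, need no equivalence queries.

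The order is fixed once and for all in [16], but it matters. The running example of that paper is offered as a language that is not injective, and it becomes injective when a single weight is raised from 1 to 2. We call a language *injectable* if some Knuth-Bendix order makes it injective. Can a Teacher who knows the language find such an order? Can a Learner who does not know it, but may select the orders, still do without equivalence queries? We are not aware of earlier work on either question.

Table 1 gives the answers for every fixed ranked alphabet, where $n$ bounds the number of states.

| Alphabet | Deciding injectability | Learning from corrections, $n$ known | Learning from corrections, $n$ unknown |
|---|---|---|---|
| at most two symbols, or monadic with at most two unary symbols | in P | polynomial time | polynomial time |
| monadic with at least three unary symbols | in P | polynomial time | impossible |
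| all others | NP-complete | $2^{\Theta(n)}$ queries | impossible |

Table 1: The cost of choosing the order

For the last row we prove more. If $j$ equivalence queries are allowed, with $j$ at most a small constant times $n$, then the optimal number of correction queries is
$$2^{\Theta(\min\{n,\ (n\log n)/(j+1)\})}.$$
Thus a Learner who is given the right order needs no equivalence query, while one who only knows that it exists needs $\Omega(n)$ of them to keep the number of corrections polynomial. Up to a constant factor, this is as many as for arbitrary regular tree languages.

The NP-hardness and the query bounds come from one simulation theorem. With three symbols, one of them branching, a single ratio of weights can control the weights of arbitrarily many simulated letters. The corrections involved are exponentially large trees with small representations as acyclic graphs. Lemma 2 shows that large corrections are unavoidable here.

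The closest problem in rewriting is to find a Knuth-Bendix order that orients given rules, which Korovin and Voronkov [10] solve in polynomial time. Several of our tools are known. Lemma 2 is a standard hyperplane argument, as in parametric inference [7]. Folding an interval [13] and writing a piecewise linear function as a difference of tropical polynomials [17] are familiar from neural networks; see [8] for the related geometry of monotone circuits. Reversible tree recognizers appear in [12], hidden-word adversaries go back to [1], and Lemma 13 adapts the idea of [4] to trees.

Section 2 fixes the notation, and Section 3 reduces the choice to finitely many orders. Section 4 contains the simulation. Sections 5 and 6 treat the Teacher and the Learner, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Trees and Tree Recognizers

Throughout, $\Sigma$ is a fixed ranked alphabet with a constant $a$ and maximal arity $r$. Hidden constants may depend on $\Sigma$. The alphabet is *monadic* if $r\le1$. It is *tame* if it is monadic or $|\Sigma|\le2$, and *wild* otherwise.

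We write $T_\Sigma$ for the set of trees, $sub(t)$ for the set of subtrees of $t$, and $|t|_f$ for the number of occurrences of $f$ in $t$. For $S\subseteq T_\Sigma$, the set $S\Sigma$ consists of all $f(s_1,\dots,s_m)$ with $f$ of arity $m\ge0$ and $s_i\in S$. A *context* is a tree over $\Sigma\cup\{\xi\}$ with exactly one occurrence of the new constant $\xi$. The result of substituting $t$ for $\xi$ in $p$ is $t\cdot p$.

The *derivative* of $T\subseteq T_\Sigma$ by $t$ is the set $t^{-1}T$ of contexts $p$ with $t\cdot p\in T$. Trees with equal derivatives are *equivalent*. This relation is a congruence, and for regular $T$ its classes are the states of the minimal recognizer. Recognizers are deterministic and bottom-up. In a partial recognizer, the missing transitions are understood to lead to a sink.

Trees are stored and exchanged as acyclic graphs with one node for each distinct subtree. The *size* of a tree is still its number of nodes without sharing.

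### 2.2. Knuth-Bendix Orders

An *order* always means a Knuth-Bendix order on the trees over $\Sigma\cup\{\xi\}$. It is given by a total precedence on the symbols, with $\xi$ least, and by real weights $w\ge0$. We require $0<w(\xi)\le w(c)$ for every constant $c$, and a unary symbol of weight zero must be greatest in the precedence. The weight of a tree is the sum of the weights of its nodes. Trees are compared by weight, then by root symbol, and then lexicographically by their direct subtrees.

We use three standard facts [3]. Every order is a well-order, a proper subtree is smaller than the whole tree, and replacing a subtree by a smaller one gives a smaller tree.

**Remark 1** We do not assume that $p_1\prec p_2$ implies $p\cdot p_1\prec p\cdot p_2$. This property is listed in [16], but fails for $p=p_1=f(\xi,a)$ and $p_2=f(a,\xi)$.

### 2.3. Correcting Contexts

The *correction* $Cor^\prec_T(t)$ is the $\prec$-least element of $t^{-1}T$, or the symbol $\theta$ if this set is empty. It equals $\xi$ exactly when $t\in T$.

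**Definition 1 (injectable languages)** *A regular tree language $T$ is* $\prec$-injective *if $Cor^\prec_T(t)=Cor^\prec_T(t')$ implies that $t$ and $t'$ are equivalent. It is* injectable *if it is $\prec$-injective for some order $\prec$.*

**Example 1** The running example of [16] consists of the trees obtained from $g(a,b)$ or $g(b,b)$ by applying $f(a,\xi,b)$ any number of times. Its classes are $\{a\}$, $\{b\}$, $T$ and the rest. The correction of $a$ is always $g(\xi,b)$. That of $b$ is the least of $g(\xi,b)$, $g(a,\xi)$ and $g(b,\xi)$. Hence $T$ is injective exactly when $w(a)<w(b)$.

## 3. Test Sets of Orders

Put $m(n)=2n$ if $\Sigma$ is monadic, and $m(n)=r^{2n}$ otherwise.

**Lemma 1** *If $T$ has a recognizer with $n$ states, then all its corrections, under all orders, have size at most $m(n)$. Given the recognizer and an order $\prec$ with integer weights in binary, $\prec$-injectivity is decidable in polynomial time.*

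*Proof.* Let $t$ reach the state $q$. Then $t^{-1}T$ has a partial recognizer with $2n$ states, which evaluates $\xi$ to $q$ and records whether zero or one occurrence of $\xi$ has been read. In the least accepted tree no state repeats along a branch, since we could replace the upper subtree by the lower one. This gives the size bound.

For $i=0,\dots,2n-1$ and each state, compute the least tree of height at most $i$ reaching it (compare [9]). By monotonicity, it suffices to consider one candidate for each transition, built from the trees of the previous round. Store all candidates, for all $q$, in one acyclic graph without duplicate nodes. There are polynomially many nodes, and their weights have polynomially many bits. A new node is compared with each earlier one using the stored comparisons of their children. Finally, check that inequivalent reachable states have received different corrections. □

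A set $K$ of orders is a *test set* for $U\subseteq T_\Sigma$ if, for every order, some order in $K$ gives the same corrections to all trees in $U$. With $k=|\Sigma|+1$, let $K(m)$ be the set of orders with integer weights at most $(km)^k$. Its cardinality is polynomial in $m$.

**Lemma 2**

1. *If the corrections of the trees in $U$ have size at most $m$ under all orders, then $K(m)$ is a test set for $U$.*
2. *If $\Sigma$ is tame and has at most one non-constant symbol, then $K(1)$ is a test set for $T_\Sigma$.*

*Proof.* 1. Let $w\in\mathbb R^k$ be the weights of an order. For each integer vector $v$ with entries in $[-m,m]$, impose on an unknown $w'$ the condition $vw'\ge1$ if $vw>0$, and $vw'=0$ if $vw=0$. A positive multiple of $w$ is a solution. The solution set lies in the non-negative orthant, so it has a vertex. By Cramer's rule, clearing the denominator of this vertex gives an integer solution $w'$ with entries at most $k!\,m^k$.

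Keep the precedence and use the weights $w'$. The requirements on weights are preserved, as are all weight comparisons between trees of size at most $m$. The two orders therefore agree on these trees. Both corrections of any $t\in U$ are among them, so the corrections coincide.

2. With at most one unary symbol and no higher arity, all orders compare contexts by size. Otherwise $\Sigma=\{f/r,a/0\}$ with $r\ge2$. Put $\alpha=w(f)+(r-1)w(a)$. A subtree of a context weighs $w(a)+i\alpha$ or $w(\xi)+i\alpha$, where $i$ counts its symbols $f$. Since $0\le w(a)-w(\xi)<\alpha$, the weight comparisons depend on $w$ only through whether $w(a)=w(\xi)$. Both cases occur in $K(1)$. □

Consequently there is an explicit set $K_n$ that is a test set for $T_\Sigma$ for every language with at most $n$ states. Its cardinality and its weights are $n^{O(1)}$ for tame alphabets and $2^{O(n)}$ for wild ones.

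## 4. Simulating Weighted Letters

In this section $\Sigma$ is wild. Choose $f$ of arity $r\ge2$ and a symbol $g\notin\{a,f\}$, possibly a constant. Write
$$\langle t,t'\rangle=f(t,t',a,\dots,a),\qquad b=g(a,\dots,a).$$
For an order with weights $w$, put $\alpha=w(f)+(r-1)w(a)$ and $cost(t)=(w(t)-w(a))/\alpha$. The *parameter* of the order is $x=cost(b)$. We have
$$cost(a)=0,\qquad cost\langle t,t'\rangle=1+cost(t)+cost(t'),\qquad cost(t)>-1.$$
Every positive integer is the parameter of some order: take $w(a)=1$ and $w(f)$ large, and solve for $w(g)$. Note also that $cost(t\cdot p)<cost(t\cdot p')$ implies $p\prec p'$.

A *program* is a finite sequence of real functions of $x$ that starts with $1$ and $x$, and in which every later member is the sum, difference or minimum of two earlier ones. Zero, maxima and absolute values are available at constant extra length.

Let $\Gamma$ be a non-empty set of at most $N$ letters. To each $\gamma\in\Gamma$ assign a member $\varphi_\gamma$ of one program of length at most $N$. For $v\in\Gamma^*$, let $\varphi_v$ be the sum of the functions of its letters. For $L\subseteq\Gamma^*$, let $\rho(L)$ be the number of non-empty residuals $u^{-1}L=\{v\mid uv\in L\}$.

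**Theorem 3** *One can define a partial map $word:T_\Sigma\to\Gamma^+$, a linear ordering $\sqsubset$ of $\Gamma^*$ for each order $\prec$, and a finite tree language $T_L$ for each non-empty $L\subseteq\Gamma^\ell$ with $\ell\ge1$, so that the following hold. Here $cor_L(u)$ is the $\sqsubset$-least word of $u^{-1}L$, or $\theta$ if there is none.*

1. *$T_L$ has a recognizer with $O(N+\rho(L))$ states, computable in polynomial time from the program and the minimal automaton of $L$. Every $u\in\Gamma^+$ equals $word(t)$ for a tree $t$ with $O(N+|u|)$ distinct subtrees.*
2. *If $|v|=|v'|$ and $\varphi_v(x)<\varphi_{v'}(x)$, where $x$ is the parameter of $\prec$, then $v\sqsubset v'$.*
3. *If $word(t)$ is undefined, then $Cor^\prec_{T_L}(t)$ does not depend on $L$. If $word(t)=u$, then it is determined by $\prec$ and $cor_L(u)$, and $t\in T_L$ exactly when $u\in L$.*
4. *$T_L$ is $\prec$-injective if and only if $cor_L(u)=cor_L(u')$ implies $u^{-1}L=u'^{-1}L$ for all $u,u'\in\Gamma^+$.*

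The proof consists of a construction in two layers and three lemmas.

### 4.1. The Letters

Add a start letter $\#\notin\Gamma$ with $\varphi_\#=1$. We build a partial recognizer $B$. A rule $\langle q,q'\rangle\to q''$ denotes an $f$-transition whose remaining arguments are the state of $a$. We write $\mu(q)$ for the least cost of a tree reaching $q$, as a function of $x$.

*Tags.* Let $Z_0=\{b\}$ and $Z_{i+1}=\{\langle z,a\rangle,\langle a,z\rangle\mid z\in Z_i\}$. The elements of $Z_\lambda$ are the *tags*, where $\lambda\ge1$ is least such that there are enough of them for the $O(N)$ uses below. All tags cost $\tau=\lambda+x$. Each tree of $\{a\}\cup Z_0\cup\dots\cup Z_\lambda$ has its own state, reached by that tree only, and we identify the two.

*Copies and joins.* A *copy* of $q$ is a new state $\bar q$ with the single rule $\langle q,z\rangle\to\bar q$, where $z$ is a fresh tag. A *join* $[q,q']$ is a new state with the single rule $\langle\bar q,\bar q'\rangle\to[q,q']$, using fresh copies. Thus
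$$\mu[q,q']=\mu(q)+\mu(q')+3+2\tau.$$
By $[q_1,q_2]\vee[q_3,q_4]$ we mean one new state with two such rules, using four fresh copies.

*The program.* We represent each member $\varphi$ by a pair of states $(q,s)$ with $\mu(q)-\mu(s)=\varphi$. For $1$ take $(\langle b,a\rangle,b)$, and for $x$ take $(b,a)$. If $(q,s)$ and $(q',s')$ represent $\varphi$ and $\varphi'$, then

- $([q,q'],[s,s'])$ represents $\varphi+\varphi'$,
- $([q,s'],[s,q'])$ represents $\varphi-\varphi'$, and
- $([q,s']\vee[q',s],\,[s,s'])$ represents $\min(\varphi,\varphi')$.

*Letter states.* For $\gamma\in\Gamma\cup\{\#\}$, combine by $|\Gamma|$ joins the first state of the pair for $\varphi_\gamma$ and the second states of the pairs for all the other letters. Let $q_\gamma$ be a copy of the result. Then
$$\mu(q_\gamma)=\varphi_\gamma+\beta \tag{1}$$
for a function $\beta$ independent of $\gamma$. If the joins of all prefixes and suffixes of the list of second states are built once and shared, $O(N)$ joins suffice in total.

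*Exits.* Add one final state $q_F$ and, for each $\gamma\in\Gamma\cup\{\#\}$, a rule $\langle q_\gamma,z_\gamma\rangle\to q_F$ with a fresh tag $z_\gamma$.

The rules that build the tags have different left sides. Every other rule has its own fresh tag or copy as second argument. So $B$ is deterministic. It is acyclic and has $O(N)$ states. The state $q_F$ is never an argument, and no $q_\gamma$ is ever a second argument.

Let $Y_\gamma$ be the set of trees reaching $q_\gamma$. These sets are finite, non-empty and disjoint, and they contain no tag. Their elements have the form $\langle t,z\rangle$ with $z$ a tag, so they contain $a$ and cost more than $\tau$.

**Lemma 4** *If $t\cdot p$ and $t'\cdot p$ belong to $T(B)$, then $t$ and $t'$ reach the same state of $B$.*

*Proof.* Only $q_F$ and the states made by $\vee$ are targets of several rules. In both cases, different rules differ in each of the first two arguments. Hence two rules with the same target that differ in at most one argument are equal. Apply this along the path from the root of $p$, where both runs are in $q_F$, down to $\xi$. □

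### 4.2. The Words

A *comb* is a tree
$$t=\langle\dots\langle\langle t_0,t_1\rangle,t_2\rangle\dots,t_i\rangle$$
with $i\ge1$, $t_0\in Y_\#$, and $t_j\in Y_{\gamma_j}$ for letters $\gamma_1,\dots,\gamma_i\in\Gamma$. The recognizer $B$ has no run on a comb. Hence no comb occurs inside a tree of $T(B)$ or of any $Y_\gamma$, and the decomposition above is unique. We put $word(t)=\gamma_1\cdots\gamma_i$ and leave $word$ undefined on other trees. Define
$$T_L=T(B)\cup\{t\mid word(t)\in L\}.$$

For $v=\gamma_1\cdots\gamma_i$, let $C_v$ be the set of contexts $\langle\dots\langle\xi,t_1\rangle\dots,t_i\rangle$ with $t_j\in Y_{\gamma_j}$, and let $C_\varepsilon=\{\xi\}$. These sets are disjoint. Let $p_v$ be the $\prec$-least element of $C_v$, and put $v\sqsubset v'$ if $p_v\prec p_{v'}$. Set $p_\theta=\theta$.

**Lemma 5** *If $word(t)=u$, then $t^{-1}T_L=\bigcup_{v\in u^{-1}L}C_v$ and $Cor^\prec_{T_L}(t)=p_{cor_L(u)}$. If $t$ is not a comb, then $Cor^\prec_{T_L}(t)=Cor^\prec_{T(B)}(t)$.*

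*Proof.* A comb can occur in a tree of $T_L$ only as an initial part of a comb. This gives the first statement.

Suppose that $t$ is not a comb, and that $t\cdot p$ is a comb with parts $t_0,\dots,t_\ell$. Then $t$ is a subtree of some part $t_j\in Y_\gamma$. This includes the case in which $t$ is a padding leaf $a$. So $t$ also occurs in $\langle t_j,z_\gamma\rangle\in T(B)$, and
$$cost\langle t_j,z_\gamma\rangle=cost(t_j)+1+\tau<cost(t_j)+\sum_{i\ne j}(1+cost(t_i))=cost(t\cdot p).$$
The inequality holds because the sum is non-empty and each term exceeds $1+\tau>0$. Therefore $p$ is not the correction of $t$. □

To recognize $T_L$, add to $B$ a state for each non-empty residual $R$ of $L$, using $q_\#$ for $L$ and $q_F$ for $\{\varepsilon\}$. Add the rules $\langle R,q_\gamma\rangle\to\gamma^{-1}R$ for $\gamma\in\Gamma$ with $\gamma^{-1}R\ne\emptyset$. The result is deterministic. Since all words of $L$ have the same length, no new rule enters $q_\#$ or leaves $q_F$.

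**Lemma 6** *Statement 4 of Theorem 3 holds.*

*Proof.* By Lemma 5, the condition on $L$ says exactly that combs with equal corrections are equivalent. It remains to show that this always holds for trees $t,t'$ with a common correction $p$ when $t$ is not a comb.

If $p=\theta$, both derivatives are empty. If $p=\xi$, both are $\{\xi\}$. Otherwise $t\cdot p\in T(B)$ by Lemma 5, so the second direct subtree of $t\cdot p$ is a tag. If $t'$ were a comb, then $p$ would lie in some $C_v$ with $v\neq\varepsilon$, and that subtree would lie in some $Y_\gamma$, which is impossible. So $t'$ is not a comb, and $t'\cdot p\in T(B)$. By Lemma 4, $t$ and $t'$ reach the same state of $B$, and hence of the recognizer of $T_L$. □

We can now complete the proof of Theorem 3. The recognizer above has the required number of states. Choosing one incoming rule for each state of $B$ gives a representative of every $Y_\gamma$, with $O(N)$ distinct subtrees in total. This proves statement 1. By (1), the weight of $p_v$ is $w(\xi)+\alpha(|v|(1+\beta)+\varphi_v)$, which proves statement 2. Statements 3 and 4 follow from Lemmas 5 and 6.

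### 4.3. Reading Bits from the Parameter

We apply the theorem to the folding functions
$$s_N=x-2^N,\qquad s_{i-1}=2^{i-1}-|s_i|\quad(2\le i\le N),$$
which belong to a program of length $O(N)$.

**Lemma 7**

1. *For all signs $\epsilon_1,\dots,\epsilon_N\in\{-1,1\}$ there is a positive integer $x$ with $\epsilon_is_i(x)\ge1$ for every $i$.*
2. *For every real $x$, at most one index $i$ satisfies $|s_i(x)|<1$.*

*Proof.* Put $\sigma_1=\epsilon_1$ and $\sigma_i=\epsilon_i(2^{i-1}-\sigma_{i-1})$. By induction, $\sigma_i$ is an integer with $1\le\epsilon_i\sigma_i<2^i$. For $x=2^N+\sigma_N$ we get $s_i(x)=\sigma_i$ for all $i$.

For the second statement, let $i$ be the largest index with $|s_i|<1$. Each of the conditions $|s_j|<1$ and $|s_j|>2^j-1$ implies $|s_{j-1}|>2^{j-1}-1$. Hence $|s_j|>2^j-1\ge1$ for all $1\le j<i$. □

## 5. The Teacher

**Theorem 8** *Deciding whether the language of a given recognizer is injectable is in P if $\Sigma$ is tame, and NP-complete if $\Sigma$ is wild. Deciding whether it is injective under every order is in P if $\Sigma$ is tame, and coNP-complete if $\Sigma$ is wild. Both hardness results hold for finite languages.*

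*Proof.* Only the orders in $K_n$ have to be considered, and each is checked by Lemma 1. For tame $\Sigma$ we try them all. For wild $\Sigma$, an order in $K_n$ is a certificate of $O(n)$ bits.

For hardness, let $\psi$ be a member of a program. Apply Theorem 3 to
$$\Gamma=\{c,c',e,e'\},\qquad L=\{ce,\ c'e,\ ce'\},$$
with $\varphi_e=\psi$ and the other three functions zero. The residuals by non-empty words are $\{e,e'\}$, $\{e\}$, $\{\varepsilon\}$ and $\emptyset$. So $T_L$ is injective exactly when $e'\sqsubset e$. This holds if $\psi(x)>0$ and fails if $\psi(x)<0$.

Given a 3-CNF formula in $X_1,\dots,X_N$, associate $s_i$ with the literal $X_i$ and $-s_i$ with its negation. Let $\chi$ be the minimum, over the clauses, of the maximum of the functions of their literals. If $\chi(x)>0$, then making $X_i$ true exactly when $s_i(x)>0$ satisfies the formula. Conversely, if the formula is satisfiable, Lemma 7 gives a positive integer $x$ with $\chi(x)\ge1$.

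Thus, for $\psi=2\chi-1$, the language $T_L$ is injectable exactly when the formula is satisfiable. For $\psi=1-2\chi$, it is injective under every order exactly when the formula is unsatisfiable. Both reductions take polynomial time. □

**Corollary 9** *An injectable language with $n$ states can be made injective by integer weights bounded by $n^{O(1)}$ if $\Sigma$ is tame, and by $2^{O(n)}$ if $\Sigma$ is wild. In the wild case a weight of $2^{\Omega(n)}$ can be necessary.*

*Proof.* The upper bounds are those for $K_n$. Taking $\psi=x-2^N$ above gives an injectable language with $O(N)$ states that is injective only if $x\ge2^N$. With integer weights, $w(b)=\alpha x+w(a)>2^N$, and $b$ has at most $r+1$ nodes. □

## 6. The Learner

A *correction query* (CQ) is now a pair $(t,\prec)$, answered by $Cor^\prec_T(t)$. In particular, it answers a membership query. An *equivalence query* (EQ) is a recognizer, answered by "yes" or by a tree on which it is wrong. The Learner is deterministic, and must halt with a correct recognizer whenever the target is injectable.

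### 6.1. Corrections Alone

**Theorem 10** *Given a bound $n$ on the number of states, injectable languages are learnable from CQs in time polynomial in $n$ if $\Sigma$ is tame, and with $2^{O(n)}$ CQs if $\Sigma$ is wild. Without such a bound, they are learnable from CQs if and only if $|\Sigma|\le2$ or $\Sigma$ is monadic with at most two unary symbols. In these cases polynomial time suffices.*

*Proof.* Let SAME$(t,t')$ query both trees under all orders of a test set for $\{t,t'\}$, and report whether their corrections always agree. For an injectable target, this decides equivalence.

**Algorithm 1** Learning Injectable Languages

```
1: S := ∅;
2: while some t ∈ SΣ fails SAME(t,s) for every s ∈ S do
3:    S := S ∪ {t};
4: end while
5: for each f(s1,...,sm) ∈ SΣ do
6:    δ(s1,...,sm,f) := the s ∈ S with SAME(f(s1,...,sm),s);
7: end for
8: Return (S, Σ, δ, {s ∈ S | the correction of s is ξ});
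```

The members of $S$ are inequivalent, so $|S|\le n$. When the first loop ends, induction on trees shows that every tree is equivalent to a member of $S$. The output is therefore the minimal recognizer, and SAME is called polynomially often. Using $K_n$ proves the first statement.

Suppose that $n$ is unknown. In the cases of Lemma 2(2), use $K(1)$. The remaining positive case is a monadic alphabet with exactly two unary symbols $g,h$. Query $t$ under an order with $w(g)=0$ and under one with $w(h)=0$, obtaining $p_g$ and $p_h$. If these are $\theta$, so is every correction of $t$.

Otherwise, let $p$ be the correction of $t$ under any order. If one of the two weights is zero, then $p$ is $p_g$ or $p_h$, since that condition determines the order on contexts. If both are positive, then $w(p)\le w(p_g)$ and $|p|_h\ge|p_g|_h$ give $|p|_g\le|p_g|_g$. Symmetrically, $|p|_h\le|p_h|_h$. So the sum of the sizes of $p_g$ and $p_h$ bounds all corrections of $t$, and it is at most $4n$ by Lemma 1. Doing the same for $t'$ gives a test set of polynomial cardinality by Lemma 2(1).

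For the negative cases we define a language $T$ and trees $o_N\notin T$, and put $T_N=T\cup\{o_N\}$.

- If $\Sigma$ is monadic with unary symbols $g_1,g_2,g_3$, identify a word with the tree obtained by applying its letters successively to $a$. Take $T=(g_1g_2)^*g_3$ and $o_N=(g_1g_2)^Ng_2$.
- If $\Sigma$ is wild, put $b_0=b$ and $b_{i+1}=\langle b_i,a\rangle$. Take $T=\{\langle b_i,b_j\rangle\mid i,j\ge0\}$ and $o_N=\langle a,\langle a,b_N\rangle\rangle$.

In both cases $T$ has three non-empty derivatives, one of which is $\{\xi\}$, and they are pairwise disjoint. The other two are separated by the parity of the depth in the first case, and by the number of symbols $g$ in the second. Hence $T$ is injective under every order.

We claim that $T_N$ is injectable. Take $w(g_3)$, respectively $x$, so large that $o_N$ is lighter than every tree of $T$. Then the subtrees of $o_N$ are corrected to $o_N$, and all other trees keep their derivatives. No context $p\ne\xi$ takes one tree to $o_N$ and another into $T$, because $o_N$ differs from every tree of $T$ in its root, respectively in two direct subtrees. So two trees with a common correction $p\notin\{\xi,\theta\}$ are either both subtrees of $o_N$, and then equal, or both keep their derivatives, and then equivalent. All trees of $T_N$ have derivative $\{\xi\}$. The claim follows.

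Under any fixed order, $w(o_N)$ tends to infinity; in the first case this is because $g_1$ and $g_2$ cannot both have weight zero. Moreover, a tree $t$ with $t^{-1}T=\emptyset$ occurs in $o_N$ for at most one $N$. Thus every CQ has the same answer for $T$ and $T_N$ when $N$ is large. A Learner that halts on $T$ therefore fails on $T$ or on some $T_N$. □

### 6.2. Corrections and Equivalence Queries

Consider Learners that know $n$ and identify every injectable language with at most $n$ states using at most $j$ EQs. Let $CQ(n,j)$ be the least worst-case number of CQs that such a Learner asks, as long as all counterexamples received have at most $n$ distinct subtrees. Computation time is not restricted.

**Theorem 11** *If $\Sigma$ is wild, there is $\eta>0$ such that, uniformly for large $n$ and $0\le j\le\eta n$,*
$$\log CQ(n,j)=\Theta\left(\min\left\{n,\ \frac{n\log n}{j+1}\right\}\right).$$
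*In particular, $CQ(n,0)=2^{\Theta(n)}$, and any fixed polynomial bound on the number of CQs forces $j=\Omega(n)$.*

We prove the two bounds separately. For the lower one, we hide several passwords behind a common key. A counterexample gives away one password but says nothing about the key.

**Lemma 12** *If $\Sigma$ is wild, there is $\eta_0>0$ such that, for large $n$, $N=\lfloor\eta_0n\rfloor$ and $0\le j<N$,*
$$CQ(n,j)\ge\min\{2^{N-1},\,N^{k-1}\},\qquad k=\lfloor N/(j+1)\rfloor.$$

*Proof.* Let $\Gamma$ consist of $\Delta=\{d_1,\dots,d_N\}$, four letters $c,c',e,e'$, and letters $y_i^+,y_i^-$ for $1\le i\le N$. Put
$$\varphi_{c'}=\varphi_e=1,\qquad\varphi_{y_i^+}=-s_i,\qquad\varphi_{y_i^-}=s_i,$$
and let the other functions be zero. The words of $\Delta^k$ are *passwords*, and those of $W=\{y_1^+,y_1^-\}\cdots\{y_N^+,y_N^-\}$ are *keys*. For a set $\Pi$ of passwords and a key $\kappa$, define
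$$L(\Pi)=\Delta^kcWe\ \cup\ \Pi c'We,\qquad L(\Pi,\kappa)=L(\Pi)\ \cup\ \Pi c\kappa e'.$$
Call $\Pi$ *legal* if it has at most $j+1$ members and they end in different letters.

*Claim 1. For legal $\Pi$, the language $T_{L(\Pi,\kappa)}$ is injectable and has $O(N)$ states.*

Call a word *special* if it is a prefix of a word in $\Pi c\kappa e'$. Every non-empty residual by a non-special word is the set of all suffixes of $\Delta^kcWe$ of the appropriate length. Special words of the same length at least $k$ also have equal residuals, since all passwords of $\Pi$ have the same continuations. There are at most $k|\Pi|\le N$ shorter special words. Hence $\rho(L(\Pi,\kappa))=O(N)$.

By Lemma 7(1), choose an order whose parameter gives every letter of $\kappa$ a value at most $-1$. The words of $\Pi c\kappa e'$ then have a smaller value of $\varphi$ than all other words of $L(\Pi,\kappa)$. So special words are corrected into $\Pi c\kappa e'$.

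Let $u,u'$ have the same correction $v$. For $v=\theta$ or $v=\varepsilon$ their residuals agree. Otherwise $|u|=|u'|$. If $v$ ends in $e$, neither word is special, and the residuals agree. If $v$ ends in $e'$, both are special, and the residuals agree when $|u|\ge k$. When $|u|<k$, the word $v$ contains the last letter of the password. This letter determines the password, so $u=u'$. Theorem 3 now gives the claim.

Choose $\eta_0$ so that these languages have at most $n$ states, and so that every word of length $k+N+2$ is represented by a comb with at most $n$ distinct subtrees.

Consider a query $(t,\prec)$ with $word(t)=u$ and parameter $x$. It *exposes* a password if that password is a prefix of $u$. It *exposes* a key $\kappa_1\cdots\kappa_N$ if, for every $i$,

- $\kappa_i$ is the $(k+1+i)$-th letter of $u$, in case $|u|\ge k+1+i$, and
- $\varphi_{\kappa_i}(x)<1$, in case $|u|<k+1+i$.

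A query on a tree that is not a comb exposes nothing. Each query exposes at most one password and, by Lemma 7(2), at most two keys.

*Claim 2. Let $\Pi\subseteq\Pi'$. A query that exposes neither $\kappa$ nor a member of $\Pi'\setminus\Pi$ has the same answer for $T_{L(\Pi)}$ and $T_{L(\Pi',\kappa)}$.*

By Theorem 3(3), we may assume that $word(t)=u$. Let $v=cor_{L(\Pi',\kappa)}(u)$. As $L(\Pi)\subseteq L(\Pi',\kappa)$, it suffices to show that $v=\theta$ or $uv\in L(\Pi)$. There are two other possibilities.

Suppose $uv\in\Pi'c\kappa e'$. Since $\kappa$ is not exposed, $v$ contains a letter $\kappa_i$ of value at least 1. Replace it by the opposite letter, and replace $e'$ by $e$. This gives another completion of $u$, and changes $\varphi_v$ by at most $-2+1<0$, contradicting Theorem 3(2).

Suppose $uv\in Pc'We$ with $P\in\Pi'\setminus\Pi$. Since $P$ is not exposed, $c'$ lies in $v$. Replacing it by $c$ gives a completion of smaller value, again a contradiction. This proves the claim.

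Now assume that a Learner uses at most $M<\min\{2^{N-1},N^{k-1}\}$ CQs and at most $j$ EQs. An adversary keeps a set $\Pi$, initially empty, and answers CQs according to $T_{L(\Pi)}$.

At the $i$-th EQ it chooses a password $P$ that ends in $d_i$ and has not been exposed. One exists because $M<N^{k-1}$. It returns a comb $t$ with $word(t)\in Pc'We$ and at most $n$ distinct subtrees. It adds $P$ to $\Pi$ exactly when the conjecture rejects $t$. Membership of $t$ in the target depends only on whether $P\in\Pi$, and later passwords end in other letters. So $t$ remains a valid counterexample.

While the Learner stays within its bounds, some key $\kappa$ is unexposed, since $2M<2^N$. By the two claims, all answers so far are correct for the admissible target $T_{L(\Pi,\kappa)}$. The Learner must therefore respect its bounds and halt. At that moment choose an unexposed key $\kappa$ and an unexposed password $P$ ending in $d_{j+1}$. The different targets $T_{L(\Pi,\kappa)}$ and $T_{L(\Pi\cup\{P\},\kappa)}$ are both admissible and agree with all answers, so the Learner fails on one of them. □

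The matching upper bound needs neither injectability nor corrections beyond membership.

**Lemma 13** *Let $0\le j<n$ and $k=\lceil n/(j+1)\rceil$. Given $n$, every tree language with at most $n$ states can be learned with at most $j$ EQs and $n^{O(k)}+(n+h)^{O(1)}$ membership queries, where $h$ bounds the number of distinct subtrees of a counterexample.*

*Proof.* An *experiment* is a tree over $\Sigma\cup\{\xi\}$ with any number of occurrences of $\xi$, all of which are replaced in $t\cdot p$. The *row* of $t$ records which experiments $p$ in a set $E$ satisfy $t\cdot p\in T$. Equivalent trees have equal rows. We maintain a subtree-closed set $S$ of trees with different rows, so $|S|\le n$. Initially $S=\emptyset$ and $E=\{\xi\}$.

A round starts by adding to $S$ trees of $S\Sigma$ with new rows until there are none. Let $H$ be the recognizer with states $S$ and final states $S\cap T$ that sends each tree of $S\Sigma$ to the member of $S$ with the same row. Write $H(t)$ for the state reached by $t$. Call $t$ *bad* if its row differs from that of $H(t)$. Counterexamples are bad, and trees of $S\Sigma$ are not. The *excess* of $t$ is $|sub(t)\setminus S|$, so bad trees have excess at least 2.

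A bad tree $t$ is processed as follows. Consider all $s\in sub(t)\setminus S$ and $s'\in S\cup sub(t)$ with $s\notin sub(s')$. Let $t[s:=s']$ result from replacing all occurrences of $s$ by $s'$. Each of its subtrees outside $S$ has the form $u[s:=s']$ with $u\in sub(t)\setminus(S\cup\{s\})$, so its excess is smaller than that of $t$. Replace $t$ by such a tree as long as one of them is bad.

When this stops, no proper subtree of $t$ is bad, as the choice $s=t$ shows. Put $S'=S\cup(sub(t)\setminus\{t\})$, and suppose that distinct $s,s'\in S'$ have equal rows. We may name them so that $s\notin S$ and $s\notin sub(s')$. Neither is bad, so $H(s)=H(s')$ and hence $H(t)=H(t[s:=s'])$. Since $t$ is bad and $t[s:=s']$ is not, some $p\in E$ distinguishes these two trees. Then the experiment $t[s:=\xi]\cdot p$ distinguishes $s$ from $s'$. Add one such experiment for each pair, and replace $S$ by $S'$. The set $S$ grows by the final excess of $t$ minus one.

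In each round the Learner first examines all trees of excess at most $k$, and processes a bad one if it finds one. If it finds none, processing any counterexample would add at least $k$ trees to $S$. So if $|S|+k>n$, then $H$ is correct and is returned. Otherwise the Learner asks an EQ, and either stops or processes the counterexample. After $j$ counterexamples we have $|S|+k\ge1+(j+1)k>n$, so no further EQ is asked.

There are at most $n$ rounds, and $|E|\le n^2+1$. A tree of excess at most $k$ is built from $S$ in at most $k$ steps, each with at most $|\Sigma|(2n)^r$ choices. Hence a search costs $n^{O(k)}$ queries. Processing a bad tree costs $(n+h)^{O(1)}$. □

Theorem 11 now follows. The upper bounds are Theorem 10 and Lemma 13 with $h=n$. For the lower bound, choose $\eta$ so that $j+1\le N/4$ in Lemma 12. Then $k-1\ge N/(2(j+1))$.

## 7. Concluding Remarks

Treating the order as a choice enlarges the class of injective languages of [16]. For tame alphabets the choice can be made efficiently, by the Teacher or by a Learner who has a bound on the number of states. For every other alphabet it is NP-hard for the Teacher and exponentially expensive for the Learner. Once $\log n$ equivalence queries are allowed, and within the range of Theorem 11, injectability and the free choice of orders together save at most a constant factor in the exponent over membership queries.

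Two questions remain. Our adversary is designed for deterministic Learners, and we have not determined the randomized trade-off. Also, Theorem 3 depends on weights that add up over repeated subtrees. It would be interesting to find a natural family of orders that makes all injectable languages injective and in which a suitable order can be found in polynomial time.
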